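\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator*{\argmax}{arg\,max}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sd}{\mathbb{S}^{d-1}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\NT}{\mathrm{NT}}

\title{An Elementary Proof of Uniform Generalization Bounds\\ for Neural Kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the kernel regime, the generalization error of a wide neural network is that of a kernel regression. For activation functions $(\max(0,z))^s$ and any fixed depth, \citet{source} bounded this error uniformly over the hypersphere, at a rate determined by $s$. Their proof rests on the spectrum of the neural kernels in the basis of spherical harmonics. We give a short, self-contained proof that does not need this spectrum. A Gaussian calculation in the plane shows that the kernel is close to a polynomial at nearby points. A trace inequality for the diagonal blocks of the kernel matrix turns this into a bound on the information gain, and the error bound follows. The proof covers the neural tangent and random feature kernels for every dimension, depth and $s$, and gives the original rates with a smaller logarithmic factor.
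\end{abstract}

\section{Introduction}

Neural networks with far more parameters than observations often predict well. One setting in which this can be proved is the infinite width limit, where training is described by regression with the neural tangent (NT) kernel \citep{jacot}, or with the random feature (RF) kernel if the hidden layers are frozen \citep{cho,daniely}. Given $n$ noisy values of a function $f$ on the hypersphere $\Sd\subset\R^d$, one then asks how quickly the fitted model $\hat f_n$ approaches $f$ at the worst test point.

\citet[Theorem 3]{source} answered this question for $f$ in the reproducing kernel Hilbert space (RKHS) of the kernel, when each input is placed where the current model is most uncertain. The difficult part is a bound on the maximal information gain (MIG). To obtain it, they expand the kernel at both endpoints of $[-1,1]$, follow the expansions through the layers, and convert them into eigenvalue asymptotics by a theorem of \citet{bietti}. They then truncate the Mercer series, using the addition theorem for spherical harmonics to control its tail.

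\subsection{Contributions}

We replace this spectral analysis with two elementary steps. First, each neural kernel $\kappa(x^\top x')$ satisfies
\[
|\kappa(u)-p(u)|\le C(1-u)^{\nu}
\]
for a polynomial $p$, with $\nu=s-\frac12$ for NT and $\nu=s+\frac12$ for RF (Proposition~\ref{prop:order}).\footnote{Appendix~\ref{app:not} collects the notation and our convention on constants.} We need no leading coefficient, no derivative of the remainder, and no expansion at $u=-1$.

Second, this inequality alone controls every kernel matrix (Lemma~\ref{lem:block}). If the data are grouped into small cells, each diagonal block of the matrix is entrywise close to a matrix of bounded rank. The trace against a block diagonal projection involves only these blocks, so the other entries never have to be estimated.

From here we reach the MIG by an integration used by \citet{janz}, and the error by the argument of \citet{mvr}. Both are short and are proved in full. The whole proof uses only matrix algebra, calculus, the reproducing property and the Chernoff bound.

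\begin{table}[h]
\centering
\caption{Rates proved in this paper, for all $d\ge2$, $s\ge1$ and depths $l\ge2$. The error bounds hold with probability at least $1-\delta$.}
\label{tab:rates}
\medskip
\begin{tabular}{cccc}
\toprule
Kernel & $\nu$ & MIG & $\sup_x|f(x)-\hat f_n(x)|$\\
\midrule
NT & $s-\frac12$ & $O\big(n^{\frac{d-1}{d+2s-2}}\big)$ & $O\big(n^{-\frac{2s-1}{2d+4s-4}}\sqrt{\log(n/\delta)}\big)$\\[4pt]
RF & $s+\frac12$ & $O\big(n^{\frac{d-1}{d+2s}}\big)$ & $O\big(n^{-\frac{2s+1}{2d+4s}}\sqrt{\log(n/\delta)}\big)$\\
\bottomrule
\end{tabular}
\end{table}

The bounds in Table~\ref{tab:rates} imply Theorems 2 and 3 of \citet{source}, which have the same powers of $n$ and an additional power of $\log n$. Section~\ref{sec:disc} compares our proof with the routes offered by later work.

\section{Kernels of Infinitely Wide Networks}\label{sec:kernels}

This section defines the kernels. Throughout, the integers $d\ge2$, $s\ge1$ and $l\ge2$ are fixed. We identify a function $\kappa$ on $[-1,1]$ with the kernel $\kappa(x^\top x')$ on $\Sd$.

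\subsection{Kernels for Two Layers}

For an integer $r\ge0$, let $a_r(z)=z^r$ for $z>0$ and $a_r(z)=0$ otherwise. Take independent standard normal variables $U,U'$, and put $V=uU+\sqrt{1-u^2}\,U'$, so that $U$ and $V$ have correlation $u$. Define
\[
\kappa_r(u)=c_r^2\,\E[a_r(U)a_r(V)],\qquad c_r^2=\frac{1}{\E[a_r(U)^2]}=\frac{2}{(2r-1)!!}.
\]
Then $\kappa_r(1)=1$, and $0\le\kappa_r\le1$ by the Cauchy--Schwarz inequality. Since $a_s'=sa_{s-1}$ away from $0$, the function
\[
\dot\kappa_s(u)=c_s^2\,\E[a_s'(U)a_s'(V)]
\]
is a positive multiple of $\kappa_{s-1}$. With two layers and activation $a_s$, the RF and NT kernels are
\[
\kappa_s^{(2)}(u)=\kappa_s(u),\qquad \kappa^{(2)}_{\NT,s}(u)=u\,\dot\kappa_s(u)+\kappa_s(u).
\]

\subsection{Kernels for More Layers}

For $l>2$, set
\begin{equation}\label{eq:rec}
\kappa_s^{(l)}=\kappa_s\circ\kappa_s^{(l-1)},\qquad
\kappa_{\NT,s}^{(l)}=b\,\kappa_{\NT,s}^{(l-1)}\cdot\big(\dot\kappa_s\circ\kappa_s^{(l-1)}\big)+\kappa_s^{(l)}.
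\end{equation}
We allow any constant $b>0$. The usual recursion has $b=1$. \citet{source} take $b=c_s^2$ and write $\kappa_s'$ for $\dot\kappa_s$. Appendix~\ref{app:not} checks that these two functions agree, and that all the kernels above are continuous and positive semidefinite.

\section{The Neural Kernels Near the Diagonal}

Here we state the one quantitative property of the kernels that the proof uses. For $\nu>0$, say that $g:[-1,1]\to\R$ \emph{has order $\nu$} if there are a polynomial $p$ and a constant $C_0$ with
\begin{equation}\label{eq:order}
|g(u)-p(u)|\le C_0(1-u)^\nu\qquad\text{for all }u\in[-1,1].
\end{equation}

\subsection{Approximation by a Polynomial}

\begin{proposition}\label{prop:order}
The NT kernel $\kappa^{(l)}_{\NT,s}$ has order $s-\frac12$, and the RF kernel $\kappa^{(l)}_s$ has order $s+\frac12$.
\end{proposition}

\emph{Proof Sketch.} Replacing $a_r(V)$ by $V^r$ turns $\kappa_r$ into a polynomial. When $u=\cos\theta$, this changes the integrand only on a wedge of angle $\theta$, where both factors have size $\theta^r$. The error is therefore $O(\theta^{2r+1})$. The operations in \eqref{eq:rec} preserve such bounds. The full proof is in Appendix~\ref{app:order}.\hfill$\square$

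\subsection{The Diagonal Blocks of the Kernel Matrix}

For points $x_1,\dots,x_n\in\Sd$, not necessarily distinct, write $K_n=[\kappa(x_i^\top x_j)]_{i,j=1}^n$.

\begin{lemma}\label{lem:block}
Let $\kappa$ have order $\nu$. For any $x_1,\dots,x_n\in\Sd$ and $0<h\le1$, there is an orthogonal projection $\Pi$ on $\R^n$ such that
\[
\rank\Pi\le Ch^{-(d-1)},\qquad \tr\big((I-\Pi)K_n\big)\le Cnh^{2\nu}.
\]
\end{lemma}

\emph{Proof Sketch.} Divide the sphere into cells of diameter at most $h$. Within each cell, project onto the column space of the matrix $[p(x_i^\top x_j)]$. Only the remainder in \eqref{eq:order}, which is $O(h^{2\nu})$, then contributes to the trace. The full proof is in Appendix~\ref{app:block}.\hfill$\square$

\begin{remark}
For the NT kernel of a ReLU network of any depth, $\nu=\frac12$ and $p$ can be taken constant. In that case $\Pi$ just averages over each cell.
\end{remark}

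\section{Information Gain of the Neural Kernels}

We now pass from Lemma~\ref{lem:block} to the MIG. For a fixed regularization parameter $\lambda>0$, this is
\[
\gamma_\kappa(n)=\sup_{x_1,\dots,x_n\in\Sd}\ \tfrac12\log\det(I+\lambda^{-2}K_n).
\]

\begin{theorem}\label{thm:mig}
If $\kappa$ is positive semidefinite and has order $\nu$, then for all $n\ge1$,
\[
\gamma_\kappa(n)\le Cn^{\alpha},\qquad \alpha=\frac{d-1}{d-1+2\nu}.
\]
In particular, this holds with $\alpha=\frac{d-1}{d+2s-2}$ for the NT kernel and $\alpha=\frac{d-1}{d+2s}$ for the RF kernel.
\end{theorem}

\emph{Proof Sketch.} Lemma~\ref{lem:block} bounds the effective dimension $\tr(K_n(K_n+tI)^{-1})$ by $C(n/t)^\alpha$. As in \citet{janz}, integration in $t$ gives the log determinant. The full proof is in Appendix~\ref{app:mig}.\hfill$\square$

\section{Bounds on the Generalization Error}

This section derives the uniform error bound from Theorem~\ref{thm:mig}. Let $\kappa$ be the NT or RF kernel, and let $\Hc$ be its RKHS.

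\subsection{An Implicit Bound}

\begin{assumption}\label{ass}
The observations are $y_i=f(x_i)+\epsilon_i$, where $f\in\Hc$ and $\|f\|_{\Hc}\le B$. The $\epsilon_i$ are independent, and $\E[e^{t\epsilon_i}]\le e^{t^2R^2/2}$ for all $t\in\R$.
\end{assumption}

With $\mathbf k_n(x)=[\kappa(x^\top x_i)]_{i=1}^n$ and $Y_n=[y_i]_{i=1}^n$, define
\[
z(x)=(K_n+\lambda^2I)^{-1}\mathbf k_n(x),\qquad
\hat f_n(x)=z(x)^\top Y_n,\qquad
\sigma_n^2(x)=\kappa(1)-z(x)^\top\mathbf k_n(x).
\]
As in \citet{source}, the trained model is the kernel ridge regressor $\hat f_n$. Put $\sigma_0^2(x)=\kappa(1)$ and $\bar\sigma_n=\max_x\sigma_n(x)$.

\begin{lemma}\label{lem:implicit}
Let $n\ge2$ and $0<\delta<1$, and let $x_1,\dots,x_n$ be deterministic. Under Assumption~\ref{ass}, with probability at least $1-\delta$,
\[
\sup_{x\in\Sd}|f(x)-\hat f_n(x)|\le B\bar\sigma_n+CR\,\big(\bar\sigma_n+n^{-1/2}\big)\sqrt{\log(n/\delta)}.
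\]
\end{lemma}

\emph{Proof Sketch.} Following \citet{mvr}, we bound both the bias and the norm of the noise weights $z(x)$ in terms of $\sigma_n(x)$, and take a union bound over a fine net. The full proof is in Appendix~\ref{app:implicit}.\hfill$\square$

\subsection{An Explicit Bound}

The inputs are now chosen by the rule of \citet{source},
\begin{equation}\label{eq:greedy}
x_i\in\argmax_{x\in\Sd}\sigma_{i-1}(x).
\end{equation}
The rule does not use the observed values. Ties may be broken in any way that is independent of the noise.

\begin{theorem}\label{thm:main}
Let $n\ge2$ and $0<\delta<1$, and choose the inputs by \eqref{eq:greedy}. Under Assumption~\ref{ass}, with probability at least $1-\delta$,
\[
\sup_{x\in\Sd}|f(x)-\hat f_n(x)|\le C\Big(B+R\sqrt{\log(n/\delta)}\Big)\times
\begin{cases}
n^{-\frac{2s-1}{2d+4s-4}}&\text{for the NT kernel},\\[3pt]
n^{-\frac{2s+1}{2d+4s}}&\text{for the RF kernel},
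\end{cases}
\]
where $C$ depends only on $d,s,l,b$ and $\lambda$.
\end{theorem}

\emph{Proof Sketch.} Each of the $n$ steps of \eqref{eq:greedy} multiplies $\det(I+\lambda^{-2}K_i)$ by at least $1+\bar\sigma_n^2/\lambda^2$. Theorem~\ref{thm:mig} therefore bounds $\bar\sigma_n$, and Lemma~\ref{lem:implicit} applies. The full proof is in Appendix~\ref{app:main}.\hfill$\square$

\section{Discussion}\label{sec:disc}

The earlier MIG bounds for neural kernels that we know, those of \citet{source} and, for ReLU, of \citet{kassraie}, start from eigenvalue decay on the sphere and adapt the truncation argument of \citet{vkp}. \citet{holz} determine this decay for many more activation functions, again through a version of the theorem of \citet{bietti}. Spectral analysis gives more information than our method. In particular, it yields the comparison with Mat\'ern spaces that \citet[Theorem 1]{source} obtain as a byproduct. We neither use nor reprove that comparison.

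The closest recent work is \citet{janz}. They bound the MIG, without extra logarithms, for finitely smooth kernels that are dominated by a low rank kernel plus a small positive semidefinite remainder. They construct this decomposition by applying a sampling inequality to a Sobolev or H\"older embedding of the RKHS. Working in charts, one could combine their results with the known description of the neural RKHS, so we do not regard the removal of the logarithm as a new phenomenon. That route requires both the embedding and the sampling inequality. Lemma~\ref{lem:block} requires neither, because it accepts a remainder that is indefinite and is small only within cells. Appendix~\ref{app:mig} is their trace and integration argument, applied to our projection.

Bounding the eigenvalues of a positive definite kernel through a trace and its regularity near the diagonal is a classical idea for integral operators \citep{reade}; see also \citet{kuhn} for smooth kernels. Lemma~\ref{lem:block} is a matrix argument in this spirit, with \eqref{eq:order} in place of differentiability. \citet{maran} use a related local polynomial approximation, applied to Fourier features, to bound the information gain on small cubes.

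The ingredients of Proposition~\ref{prop:order} also have precedents. Planar integration for these kernels appears in \citet{cho}. It is well known that the even or the odd part of $a_r$ is a polynomial \citep[see][]{holz}. Our induction over layers is a reduced form of the endpoint calculations of \citet{bietti} and \citet{source}. Most of those calculations become unnecessary once Lemma~\ref{lem:block} shows that \eqref{eq:order} is enough.

\appendix

\section{Notation and Basic Facts}\label{app:not}

The constant $C$ may change between occurrences. It depends only on $d$, $\lambda$ and the kernel, and never on $n$, the inputs, $\delta$, $B$ or $R$. For vectors, $\|\cdot\|$ and $\|\cdot\|_1$ are the Euclidean and $\ell^1$ norms. We write $A\preceq A'$ when $A'-A$ is positive semidefinite, and set $(-1)!!=1$.

\paragraph{Cells.} For $0<h\le1$, the sphere has a partition into at most $Ch^{-(d-1)}$ cells of diameter at most $h$. To get one, cut each face of $[-1,1]^d$ into $\lceil2\sqrt d/h\rceil^{d-1}$ equal cubes, assign their boundaries arbitrarily, and apply $x\mapsto x/\|x\|$. This map is $1$-Lipschitz on $\{\|x\|\ge1\}$.

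\paragraph{The kernels.} Each $\kappa_r$ is continuous by dominated convergence. If $(G_i)$ is a centered Gaussian vector whose covariance $\Sigma$ has unit diagonal, then $\kappa_r(\Sigma_{ij})=c_r^2\E[a_r(G_i)a_r(G_j)]$ is again a positive semidefinite matrix with unit diagonal. Sums and entrywise products preserve positive semidefiniteness. By induction, all kernels in Section~\ref{sec:kernels} are continuous and positive semidefinite.

\paragraph{The identity $\kappa_s'=\dot\kappa_s$.} This instance of the formula of \citet{price} serves only to match the two ways of writing \eqref{eq:rec}. For $|u|<1$, the density $g_u$ of $(U,V)$ has Fourier transform $\exp(-\frac12\xi_1^2-u\xi_1\xi_2-\frac12\xi_2^2)$, so $\partial_ug_u=\partial_1\partial_2g_u$. Multiply by $c_s^2a_s(v_1)a_s(v_2)$ and integrate by parts once in each variable. This gives the identity on $(-1,1)$, and continuity extends it to the endpoints.

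\section{Proof of Proposition~\ref{prop:order}}\label{app:order}

\paragraph{One activation.} We show that $\kappa_r$ has order $r+\frac12$ for every $r\ge0$. Since $a_r(z)+(-1)^ra_r(-z)=z^r$ for $z\ne0$,
\[
\kappa_r(u)+(-1)^rc_r^2\,\E[a_r(U)a_r(-V)]=c_r^2\,\E\Big[a_r(U)\big(uU+\sqrt{1-u^2}\,U'\big)^r\Big].
\]
The right side is a polynomial in $u$, because the odd moments of $U'$ vanish.

To bound the expectation on the left, write $u=\cos\theta$ with $\theta\in[0,\pi]$, and $(U,U')=\rho(\cos\varphi,\sin\varphi)$. The angle $\varphi$ is uniform and independent of $\rho$, and $V=\rho\cos(\varphi-\theta)$. The integrand vanishes unless $U>0>V$, that is, unless $\varphi$ lies in the arc $(-\frac\pi2,\theta-\frac\pi2)$ of length $\theta$. On this arc, both $U$ and $-V$ are at most $U-V\le\rho\theta$. Hence
\[
0\le\E[a_r(U)a_r(-V)]\le\frac{\theta}{2\pi}\,\theta^{2r}\,\E[\rho^{2r}]\le C(1-u)^{r+\frac12},
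\]
where the last step uses $1-\cos\theta\ge2\theta^2/\pi^2$.

\paragraph{Adding layers.} A function of order $\nu$ is bounded and also has every smaller positive order. Linear combinations and products of functions of order $\nu$ therefore have order $\nu$.

Now let $\psi:[-1,1]\to[-1,1]$ have order $s+\frac12$, with $\psi(1)=1$. Its approximating polynomial equals $1$ at $u=1$, and $s+\frac12\ge1$, so $1-\psi(u)\le C(1-u)$. If $g$ has order $\nu\le s+\frac12$, with polynomial $p$, then
\[
|g(\psi(u))-p(\psi(u))|\le C_0(1-\psi(u))^\nu\le C(1-u)^\nu.
\]
The function $p\circ\psi$ is a linear combination of powers of $\psi$, so it has order $\nu$. Thus $g\circ\psi$ has order $\nu$.

Take $\psi=\kappa_s^{(l-1)}$. With $g=\kappa_s$, induction on $l$ shows that $\kappa_s^{(l)}$ has order $s+\frac12$. With $g=\dot\kappa_s$, which is a multiple of $\kappa_{s-1}$, we find that $\dot\kappa_s\circ\kappa_s^{(l-1)}$ has order $s-\frac12$. Finally, $\kappa^{(2)}_{\NT,s}=u\dot\kappa_s+\kappa_s$ has order $s-\frac12$, and by \eqref{eq:rec} so does every $\kappa^{(l)}_{\NT,s}$.\hfill$\square$

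\section{Proof of Lemma~\ref{lem:block}}\label{app:block}

Let $p$ and $C_0$ be as in \eqref{eq:order} for $\kappa$. Let $q$ be the dimension of the space of polynomials in $d$ variables of degree at most $\deg p$, and put $\eta=C_0h^{2\nu}$. Partition the sphere into at most $Ch^{-(d-1)}$ cells of diameter at most $h$.

Consider a cell containing $m\ge1$ of the inputs, and let $A$ be the corresponding $m\times m$ diagonal block of $K_n$. Within the cell, $1-x_i^\top x_j=\frac12\|x_i-x_j\|^2\le h^2$. Therefore
\[
A=P+E,\qquad P_{ij}=p(x_i^\top x_j),\qquad |E_{ij}|\le\eta.
\]
Each column of $P$ lists the values at these inputs of a polynomial of degree at most $\deg p$, so $\rank P\le q$. Let $Q$ be the orthogonal projection onto the column space of $P$. Every unit vector $v\in\R^m$ satisfies $|v^\top Ev|\le\eta\|v\|_1^2\le m\eta$. Summing over an orthonormal basis of the column space gives $|\tr(QE)|\le qm\eta$. Since $(I-Q)P=0$,
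\[
\tr\big((I-Q)A\big)=\tr E-\tr(QE)\le(q+1)m\eta.
\]

Let $\Pi$ be block diagonal, with one block $Q$ for each occupied cell. Its rank is at most $q$ times the number of cells. Since $I-\Pi$ is block diagonal, $\tr((I-\Pi)K_n)$ is the sum of the traces above, and so is at most $(q+1)n\eta$.\hfill$\square$

\section{Proof of Theorem~\ref{thm:mig}}\label{app:mig}

Fix the inputs, and let $M_t=K_n(K_n+tI)^{-1}$ for $t>0$. As $K_n$ is positive semidefinite, $M_t\preceq I$ and $M_t\preceq K_n/t$. With $\Pi$ from Lemma~\ref{lem:block},
\[
\tr M_t=\tr(\Pi M_t)+\tr\big((I-\Pi)M_t\big)
\le\rank\Pi+\frac{\tr((I-\Pi)K_n)}{t}
\le C\Big(h^{-(d-1)}+\frac nt\,h^{2\nu}\Big).
\]
For $t\le n$, the choice $h=(t/n)^{1/(d-1+2\nu)}$ gives $\tr M_t\le C(n/t)^\alpha$. For $t>n$, the same bound follows from $\tr M_t\le\kappa(1)n/t$ and $\alpha<1$. Summing the identity
\[
\log(1+\mu/\lambda^2)=\int_{\lambda^2}^\infty\frac{\mu}{\mu+t}\,\frac{dt}{t}
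\]
over the eigenvalues $\mu$ of $K_n$, we obtain
\[
\log\det(I+\lambda^{-2}K_n)=\int_{\lambda^2}^\infty\tr M_t\,\frac{dt}{t}\le\frac C\alpha\Big(\frac{n}{\lambda^2}\Big)^{\alpha}.
\]
Proposition~\ref{prop:order} gives the stated values of $\alpha$ for the neural kernels.\hfill$\square$

\section{Proof of Lemma~\ref{lem:implicit}}\label{app:implicit}

Write $k_x=\kappa(x^\top\cdot)\in\Hc$ and $\epsilon=[\epsilon_i]_{i=1}^n$. For $w\in\R^n$,
\begin{equation}\label{eq:var}
\Big\|k_x-\sum_{i=1}^nw_ik_{x_i}\Big\|_{\Hc}^2+\lambda^2\|w\|^2
=\kappa(1)-2w^\top\mathbf k_n(x)+w^\top(K_n+\lambda^2I)w.
\end{equation}
This quadratic has minimum $\sigma_n^2(x)$, attained at $w=z(x)$. By the reproducing property,
\[
f(x)-\hat f_n(x)=\Big\langle f,\ k_x-\sum_{i=1}^nz_i(x)k_{x_i}\Big\rangle_{\Hc}-z(x)^\top\epsilon.
\]
It follows that
\begin{equation}\label{eq:split}
|f(x)-\hat f_n(x)|\le B\bar\sigma_n+|z(x)^\top\epsilon|,\qquad \|z(x)\|\le\bar\sigma_n/\lambda.
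\end{equation}

Since $\kappa$ has order $\frac12$, we have $\|k_x-k_{x'}\|_{\Hc}^2=2(\kappa(1)-\kappa(x^\top x'))\le C\|x-x'\|$. Each entry $\langle k_x-k_{x'},k_{x_i}\rangle_{\Hc}$ of $\mathbf k_n(x)-\mathbf k_n(x')$ thus has absolute value at most $C\|x-x'\|^{1/2}$, and
\begin{equation}\label{eq:cont}
\|z(x)-z(x')\|_1\le\sqrt n\,\lambda^{-2}\|\mathbf k_n(x)-\mathbf k_n(x')\|\le Cn\|x-x'\|^{1/2}.
\end{equation}

Take one point from each cell of a partition with $h=n^{-3}$. This gives a net of $N\le Cn^{3(d-1)}$ points. For a fixed $v\in\R^n$, independence and the Chernoff bound give $\Pr(|v^\top\epsilon|>L\|v\|)\le2e^{-L^2/(2R^2)}$. Choose
\[
L=R\sqrt{2\log(2(N+n)/\delta)}\le CR\sqrt{\log(n/\delta)}.
\]
With probability at least $1-\delta$, the inequality $|v^\top\epsilon|\le L\|v\|$ holds simultaneously for the $n$ coordinate vectors and the $N$ vectors $z(x')$ with $x'$ in the net. On this event, take any $x\in\Sd$ and a net point $x'$ with $\|x-x'\|\le n^{-3}$. By \eqref{eq:split} and \eqref{eq:cont},
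\[
|z(x)^\top\epsilon|\le|z(x')^\top\epsilon|+\|z(x)-z(x')\|_1\max_i|\epsilon_i|\le L\big(\bar\sigma_n/\lambda+Cn^{-1/2}\big).
\]
Substituting this into \eqref{eq:split} proves the lemma.\hfill$\square$

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

After conditioning on any randomness used to break ties, the inputs are deterministic. The minimum of \eqref{eq:var} cannot increase when an input is added, since the new weight may be set to zero. Hence \eqref{eq:greedy} gives $\sigma_{i-1}(x_i)=\bar\sigma_{i-1}\ge\bar\sigma_n$ for $i\le n$.

The Schur complement of $K_{i-1}+\lambda^2I$ in $K_i+\lambda^2I$ is $\lambda^2+\sigma_{i-1}^2(x_i)$. Thus, as in \citet{srinivas},
\[
2\gamma_\kappa(n)\ge\log\det(I+\lambda^{-2}K_n)
=\sum_{i=1}^n\log\Big(1+\frac{\sigma_{i-1}^2(x_i)}{\lambda^2}\Big)
\ge n\log\Big(1+\frac{\bar\sigma_n^2}{\lambda^2}\Big).
\]
By Theorem~\ref{thm:mig}, $\gamma_\kappa(n)/n\le Cn^{\alpha-1}$, which is bounded in $n$. Therefore
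\[
\bar\sigma_n^2\le\lambda^2\big(e^{2\gamma_\kappa(n)/n}-1\big)\le Cn^{\alpha-1}.
\]
Insert this into Lemma~\ref{lem:implicit} and use $n^{-1/2}\le n^{-(1-\alpha)/2}$. With probability at least $1-\delta$,
\[
\sup_{x\in\Sd}|f(x)-\hat f_n(x)|\le C\Big(B+R\sqrt{\log(n/\delta)}\Big)\,n^{-\frac{1-\alpha}{2}}.
\]
The exponent $\frac{1-\alpha}2$ equals $\frac{2s-1}{2d+4s-4}$ for the NT kernel and $\frac{2s+1}{2d+4s}$ for the RF kernel.\hfill$\square$

\end{document}
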